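# Learning in Public: The Exact Information Leakage of Gradient-based Federated Learning on High-dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Attackers who join a federated learning system can use its global models to learn about other workers' data. We determine how much of this leakage a server can avoid. We consider $n$ Gaussian records in dimension $d$, with $n/d\to\alpha$, whose labels follow a known, smooth and nondegenerate model of a fixed number of uniformly random directions. Workers return first-order information at the broadcast models. The server may use any subsampling, aggregation rule, noise and computation, provided that the number of broadcast vectors times the number of returned vectors is $o(d)$.

Leakage is the mutual information between the workers' data (including local random seeds) and the broadcasts, given the true directions. For every accuracy level and every fixed number of rounds, we find the minimum leakage with its leading constant. For one direction and signal-to-noise ratio $p$, the infimum over the number of rounds is
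$$\frac d2\int_0^p\frac{dx}{\Psi(x)-x}$$
to leading order. Here $\Psi$ is the state evolution map of Bayes-optimal approximate message passing, and $p$ lies below its first fixed point. A damped and noisy message passing algorithm approaches these values.

## 1 Introduction

Li, Sun and Zheng [10] attack federated learning (FL) in two stages. Malicious workers first estimate the benign workers' empirical data distribution from the global models they receive. They then train a poisoning policy in a simulator built from this estimate. The analysis in [10] assumes that the first stage is accurate. The experiments find that a small amount of broadcast noise does not stop it, and the authors suggest adapting the subsampling rate or the aggregation rule as a possible defense.

This raises a question about all defenses at once. A server obtains useful gradients only at useful models, and it must show those models to the workers. *How much must it reveal about the training set in order to learn?*

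We answer this question for the Gaussian model of high-dimensional learning, under the assumptions stated in Section 2.

- We prove a lower bound for every protocol in a first-order class with arbitrary server behavior. The number of rounds may grow with $d$, within the communication restriction above.
- We give an efficient algorithm that matches the bound, including its constant, for each fixed number of rounds. It uses only the sum of the workers' updates.
- We show that intermediate models can account for essentially all of the leakage. For linear regression with $n/d\to1$, squared error $\varepsilon$ costs asymptotically at least $(1/\varepsilon-1)/2$ nats per record. If only the final model were public, the cost would tend to zero with the label noise.

## 2 Problem Formulation and Main Result

We write $\pi_V$ and $\pi_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement, and $\preceq$ for the positive semidefinite order. Logarithms are natural. Limits are taken as $d\to\infty$.

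**Assumption 1.** The matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_i\sim\mathcal N(0,I_d)$, and $n/d\to\alpha\in(0,\infty)$. Independently, $\Theta\in\mathbb R^{d\times k}$ is uniform among matrices with orthonormal columns. Given $(X,\Theta)$, the labels $y_i$ are independent with densities $\exp\ell(\cdot,\Theta^\top x_i)$ with respect to a fixed measure. Both $k$ and $\ell$ are fixed and known.

**Assumption 2.** With derivatives taken in $z\in\mathbb R^k$:

1. $\ell(y,\cdot)$ is twice continuously differentiable and $\|\nabla^2\ell\|\le L$;
2. either $\ell(y,\cdot)$ is concave for every $y$, or $\nabla\ell$ is uniformly bounded;
3. $\mathrm{Cov}(\mathbb E[z\mid y])\succ0$ when $z\sim\mathcal N(0,I_k)$ and $y$ is its label.

Examples include logistic, multinomial logistic and probit regression, and linear regression with Gaussian noise. Labels generated by a neural classifier are covered when its logits have bounded first and second derivatives and condition 3 holds.

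The workers' data is $D=(X,y,\zeta)$, where $\zeta$ collects any independent local random seeds.

**Definition 1.** (Protocol) A broadcast consists of a list of weight vectors in $\mathbb R^d$ and an arbitrary side message. The first broadcast $m_0$ depends only on the server's private coins. In round $t=0,\dots,T-1$:

1. The server receives $y$, $\zeta$, the predictions $Xw$ for all weight vectors $w$ broadcast so far, and a list of vectors $X^\top u$. Each $u\in\mathbb R^n$ is a measurable function of $y$, $\zeta$, these predictions, $m_0,\dots,m_t$ and the previously returned vectors.
2. The server broadcasts $m_{t+1}$, any measurable function of its coins and everything it has received.

The list lengths are fixed in advance. Let $B\ge1$ and $M\ge1$ be the total numbers of weight vectors and of returned vectors $X^\top u$. The transcript is $\Pi=(m_0,\dots,m_T)$, and the **leakage** is $I(D;\Pi\mid\Theta)$.

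To see what this covers, consider any network with a fully connected first layer $W\in\mathbb R^{d\times b}$, trained with any loss. A worker's gradient with respect to a column of $W$ is $X^\top u$, with $u$ supported on that worker's records. Its other gradients are functions of $y$, $\zeta$, $XW$ and the side message. The server may receive all $K$ workers' gradients separately, so it can implement secret subsampling, Krum, medians, clipping of updates, or any adaptive combination. In this case $BM=O(Kb^2T^2)$.

**Definition 2.** (Accuracy level) The level of a subspace $V$ is
$$\mathrm{lev}(V):=(\Theta^\top\pi_V^\perp\Theta)^{-1}-I_k .$$
A sequence of protocols *reaches* $P\succ0$ if, for every $\eta>0$, the span $V$ of its weight vectors satisfies $\mathrm{lev}(V)\succeq P-\eta I$ with probability tending to one.

For $k=1$, broadcasting a model $w$ with $\|w-\Theta\|^2\le\varepsilon$ gives level at least $1/\varepsilon-1$.

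The answer is expressed through a $k$-dimensional experiment. Let $z,g\sim\mathcal N(0,I_k)$ be independent and let $y$ be a label for $z$. For $P\succeq0$, put
$$o_P:=Pz+P^{1/2}g,\qquad \omega_P:=(I+P)^{-1}o_P .$$
Given $\omega_P$, the vector $z$ has law $\mathcal N(\omega_P,(I+P)^{-1})$. Define
$$\phi_P(y,\omega):=\nabla_\omega\log\mathbb E_g\,e^{\ell(y,\ \omega+(I+P)^{-1/2}g)},\qquad
\Psi(P):=\alpha\,\mathbb E\big[\phi_P(y,\omega_P)\phi_P(y,\omega_P)^\top\big].$$

**Definition 3.** (Schedule) A schedule for $\Psi$ is a sequence $0=P_0\preceq\dots\preceq P_T$ with $P_{t+1}\prec\Psi(P_t)$ for all $t<T$. Its cost is
$$\frac12\sum_{t=0}^{T-1}\log\frac{\det(\Psi(P_t)-P_t)}{\det(\Psi(P_t)-P_{t+1})}. \tag{1}$$
Let $R_T(P)$ be the infimum of (1) over schedules with $P_T\succeq P$, where $\inf\emptyset=\infty$. Let $R_\infty(P):=\inf_TR_T(P)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $P\succ0$.*

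*(a) Every sequence of protocols that reaches $P$ with $BM=o(d)$ satisfies*
$$\liminf\tfrac1d\,I(D;\Pi\mid\Theta)\ge R_\infty(P).$$
*If the number of rounds is a fixed $T$, the right side can be replaced by $R_T(P)$.*

*(b) If $R_T(P)<\infty$ and $\delta>0$, then Algorithm 1 with a suitable schedule reaches $P$ in $T$ rounds, with $B=M=kT$ and*
$$\limsup\tfrac1d\,I(D;\Pi\mid\Theta)\le R_T(P)+\delta .$$

*(c) Let $k=1$ and let $p^*$ be the smallest fixed point of $\Psi$. Then*
$$R_\infty(p)=\frac12\int_0^p\frac{dx}{\Psi(x)-x}\quad\text{for }0<p<p^*,$$
*and $R_\infty(p)=\infty$ for $p\ge p^*$.*

## Appendix

### A Broader Impact

Theorem 1 identifies the least leakage that a defense in this model can offer, together with a defense that approaches it. It concerns passive observers of the broadcasts. The lower bound does not supply an efficient attack, and Algorithm 1 is not claimed to resist poisoning.

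The theorem does not cover multiple local steps or non-Gaussian features. Secret worker randomness is counted as part of the protected data. Some restriction on communication is necessary, since a server that broadcasts a fixed basis of $\mathbb R^d$ learns $X$ without revealing anything. We do not claim that $BM=o(d)$ is the weakest possible restriction.

### B Algorithms

Algorithm 1 maintains a public statistic $Y_t$ of level $P_t$. The workers' updates give the server a private statistic $G_t$ of the higher level $\Psi(P_t)$. The server moves $Y_t$ part of the way toward $G_t$ and adds noise. Each worker computes its own rows of $U_t$ and $\bar U_t$.

---

**Algorithm 1** Message Passing with Scheduled Release

**Input:** a schedule with $\Delta_t:=P_{t+1}-P_t\succ0$ for all $t$

**Output:** $W_T:=Y_T(I+P_T)^{-1}$

Set $\Psi_t:=\Psi(P_t)$, $A_t:=\Psi_t-P_t$, $J_t:=A_t^{-1}\Delta_t$ and $C_t:=\Delta_t-\Delta_tA_t^{-1}\Delta_t$.

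Initialize $Y_0=0\in\mathbb R^{d\times k}$ and $\bar U_0=0\in\mathbb R^{n\times k}$. The first broadcast is empty.

**for** $t=0$ to $T-1$ **do**

- **Workers execute:**
  - $U_t\leftarrow\phi_{P_t}\big(y,\ (XY_t-\bar U_t)(I+P_t)^{-1}\big)$, applied row by row
  - $\bar U_{t+1}\leftarrow\bar U_t+(U_t-\bar U_t)J_t$
  - return the sum $X^\top U_t$
- **Server executes:**
  - $W_t\leftarrow Y_t(I+P_t)^{-1}$ and $G_t\leftarrow X^\top U_t/d+W_t\Psi_t$
  - draw $\Xi_t\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,C_t/d)$ rows
  - broadcast $Y_{t+1}\leftarrow Y_t+(G_t-Y_t)J_t+\Xi_t$

**end for**

---

Since $0\prec\Delta_t\prec A_t$, the noise covariance $C_t$ is positive definite.

### C Discussion on Leakage and First-order Methods

Gradient inversion shows that particular training procedures expose their data to the server [9] or to other clients [10, 15]. Learner-private optimization [16] also has an observer who sees queries but not answers, although its goal is to hide the minimizer. Menart and Nikolov [11] bound the number of gradient evaluations needed when the answers are privatized. Dwork, Tankala and Zhang [7] analyze specific private algorithms when $n$ and $d$ are proportional. Our measure of leakage comes from work on memorization by a trained model [4, 8]. We apply it to the whole transcript.

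Algorithm 1 is a damped and randomized form of approximate message passing (AMP) [2, 14], and $\Psi$ is the usual state evolution map, including in the matrix case [1]. Celentano, Montanari and Wu [6] and Montanari and Wu [12] proved that Bayes AMP has the best accuracy among Lipschitz first-order methods with a fixed number of iterations. Their results cover general product priors and identify which accuracies are attainable. For the rotation-invariant prior, Theorem 1 identifies the information needed to attain them, against arbitrary measurable servers. Zhu, Baron and Beirami [17] optimize compression rates across the iterations of distributed AMP, within that family of algorithms.

The logarithm in (1) is familiar from the Gaussian CEO problem [13]. Lemma 2 is the standard Gaussian conditioning technique [2, 3], and the integration by parts in Lemma 5 follows the idea of the score attack [5]. To our knowledge, the lower bound for interactive protocols and the resulting characterization are new.

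### D Proof of Theorem 1

The lower bound has three parts. A broadcast that makes a small angle with the server's private vectors leaks information (Lemma 3). The server holds only a limited part of the score of the data (Lemma 4). Progress forces the broadcasts to align with that part (Lemmas 5 and 6). Throughout, Assumptions 1 and 2 hold and $BM=o(d)$.

#### D.1 Preliminaries

We use the Donsker–Varadhan inequality
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f\qquad(f\ge0). \tag{2}$$
We also use that an $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+s$ with probability at least $1-e^{-s^2/2}$.

Let $Z:=X\Theta$, and let $\Lambda\in\mathbb R^{n\times k}$ have rows $\nabla\ell(y_i,z_i)$. Along an increasing sequence of levels, we couple the observations $o_P$ so that $o_P-Pz$ has independent increments. We abbreviate $\phi_P(y,\omega_P)$ to $\phi_P$.

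**Lemma 1.**

1. *$\mathbb E[\nabla\ell\mid z]=0$ and $\mathbb E[e^{\langle c,\nabla\ell\rangle}\mid z]\le e^{L\|c\|^2/2}$ for all $c$.*
2. *$\phi_P=\mathbb E[\nabla\ell\mid y,\omega_P]=(I+P)\,\mathbb E[z-\omega_P\mid y,\omega_P]$. The map $\omega\mapsto\phi_P(y,\omega)$ is Lipschitz, uniformly in $y$ and $P$.*
3. *If $P\preceq P'$, then $\alpha\mathbb E[\phi_P\phi_{P'}^\top]=\Psi(P)$. The map $\Psi$ is monotone and Lipschitz, and $0\prec\Psi(0)\preceq\Psi(P)\preceq\alpha LI$.*

*Proof.* We have $\ell(y,z+c)\ge\ell(y,z)+\langle c,\nabla\ell(y,z)\rangle-L\|c\|^2/2$. Exponentiating and integrating over $y$ gives the exponential bound. Expanding that bound at $c=0$ gives mean zero and covariance at most $LI$.

The two formulas in part 2 follow by differentiating the convolution that defines $\phi_P$ through either factor. Differentiating again gives
$$\nabla_\omega\phi_P=\mathbb E[\nabla^2\ell\mid y,\omega]+\mathrm{Cov}(\nabla\ell\mid y,\omega).$$
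This is bounded if $\nabla\ell$ is bounded. If $\ell$ is concave, the conditional law of $z$ is 1-strongly log-concave, and its Poincaré inequality bounds the covariance by $L^2I$. Call the resulting Lipschitz constant $L'$.

For $P\preceq P'$, the variables $\omega_P,\omega_{P'},z,y$ form a Markov chain, so $\phi_P=\mathbb E[\phi_{P'}\mid y,\omega_P]$. This gives the cross moment and monotonicity. A conditional mean is the best mean-square predictor, so
$$\mathrm{tr}\big(\Psi(P')-\Psi(P)\big)\le\alpha\,\mathbb E\|\phi_{P'}(y,\omega_{P'})-\phi_{P'}(y,\omega_P)\|^2\le\alpha L'^2\,\mathrm{tr}(P'-P).$$
For arbitrary $P,P'$, compare both with $P+\|P-P'\|I$. Finally, $\Psi(0)=\alpha\,\mathrm{Cov}(\mathbb E[z\mid y])\succ0$, and the upper bound follows from Jensen's inequality. $\square$

We next choose coordinates for a run of the protocol. List the weight vectors in order. Whenever one lies in the span of its predecessors, replace it in the analysis by the first standard basis vector outside that span. This can only increase the level. Treat the vectors $u$ in the same way, and orthonormalize them to obtain $u_1,\dots,u_M$.

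Let $V_r$ be the span of the first $r$ weight vectors, and let $\widetilde V_r:=V_r+\mathrm{col}(\Theta)$. Given the data and the coins, $\Theta$ has a density with respect to the uniform law. The sum is therefore direct almost surely. Let $v_r$ be the Gram–Schmidt unit vector in $\widetilde V_r$ orthogonal to $\widetilde V_{r-1}$. There is a unique $a_r\in\mathbb R^k$ with $v_r+\Theta a_r\in V_r$.

The vectors $v_i+\Theta a_i$, $i\le r$, form a basis of $V_r$. If $\mathbf A$ has rows $a_1^\top,\dots,a_r^\top$, then $\Theta^\top\pi_{V_r}\Theta=\mathbf A^\top(I+\mathbf A\mathbf A^\top)^{-1}\mathbf A$. Hence
$$\mathrm{lev}(V_r)=\sum_{i\le r}a_ia_i^\top. \tag{3}$$
Let $r(j)$ be the number of weight vectors broadcast before $u_j$ is used, and let $\mathcal U_r:=\mathrm{span}\{u_j:r(j)<r\}$.

**Lemma 2.** *On an enlarged probability space there are standard Gaussian vectors $g_r\in\mathbb R^n$ and $h_j\in\mathbb R^d$ such that*
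$$Xv_r=\pi^\perp_{\mathcal U_r}g_r+N_rv_r,\qquad X^\top u_j=\pi^\perp_{\widetilde V_{r(j)}}h_j+\Gamma_{r(j)}^\top u_j, \tag{4}$$
*where*
$$N_r:=\sum_{j:\,r(j)<r}u_jh_j^\top,\qquad\Gamma_r:=Z\Theta^\top+\sum_{i\le r}g_iv_i^\top .$$
*Each $g_r$ and each $h_j$ is independent of $(\Theta,Z,y,\zeta)$, the server's coins and everything generated before it.*

*Proof.* Condition on $(\Theta,Z,y,\zeta)$ and the coins. Let $\mathcal U$ and $\widetilde V$ be the currently explored subspaces. By induction, the block $\pi_{\mathcal U}^\perp X\pi_{\widetilde V}^\perp$ is standard Gaussian given the past. Indeed, each new product reveals one row or column of this block, in a direction determined by the past.

Define $g_r$ by adding to $\pi_{\mathcal U}^\perp Xv_r$ an independent standard Gaussian vector in $\mathcal U$. Define $h_j$ from $\pi_{\widetilde V}^\perp X^\top u_j$ in the same way. Then $u_j^\top Xv_r$ equals $\langle h_j,v_r\rangle$ if $r(j)<r$, and $\langle u_j,g_r\rangle$ otherwise. Together with $X\Theta=Z$, this gives (4). $\square$

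#### D.2 Measuring the leakage: from mutual information to angles

Define
$$H_r:=\pi^\perp_{\widetilde V_{r-1}}X^\top\mathcal U_r,\qquad c_r:=\|\pi_{H_r}v_r\|,\qquad\mathcal C:=-\frac12\sum_{r=1}^B\log(1-c_r^2).$$

**Lemma 3.** *For each $\lambda\in(0,1)$ and all large $d$,*
$$I(D;\Pi\mid\Theta)\ge\lambda d\,\mathbb E\,\mathcal C-BM\log\frac2{1-\lambda}.$$

*Proof.* By Definition 1, the vectors $u_j$ are functions of $(D,\Pi)$. Thus $\mathcal C$ is a function of $(\Theta,D,\Pi)$. Let $\mathbb Q$ be the law that keeps the distributions of $(\Theta,D)$ and $(\Theta,\Pi)$ but makes $D$ and $\Pi$ conditionally independent given $\Theta$. The leakage is the divergence of the true law from $\mathbb Q$.

Under $\mathbb Q$, condition on $(\Theta,\Pi)$, which fixes every $v_r$. The proof of Lemma 2 applies with $\Pi$ in place of the coins. Hence $H_r$ is spanned by the projections onto $\widetilde V_{r-1}^\perp$ of the $M_r:=\dim\mathcal U_r$ independent Gaussian vectors $h_j$ with $r(j)<r$.

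Apply to all the $h_j$ a rotation that fixes $\widetilde V_{r-1}$ pointwise. This preserves their law, leaves $c_1,\dots,c_{r-1}$ unchanged and rotates $H_r$. Given the earlier $c_i$, the subspace $H_r$ is therefore uniform in $\widetilde V_{r-1}^\perp$. If $M_r=0$ then $c_r=0$. Otherwise,
$$1-c_r^2\sim\mathrm{Beta}(\beta,M_r/2),\qquad\beta:=(d-k-r+1-M_r)/2 .$$
Increasing the second parameter to $M$ increases negative moments. For $s=\lambda d/2$ and large $d$, we obtain
$$\mathbb E_{\mathbb Q}\big[(1-c_r^2)^{-s}\mid c_1,\dots,c_{r-1}\big]\le\prod_{i=0}^{M-1}\frac{\beta+i}{\beta-s+i}\le\Big(\frac2{1-\lambda}\Big)^M .$$
Multiply over $r$ and apply (2) with $f=\lambda d\,\mathcal C$. $\square$

#### D.3 Fisher information available to the server

The next lemma allows the vectors $u_j$ to depend discontinuously on exact real-valued answers.

**Lemma 4.** *Fix $\bar P\succ0$, and let $\mathcal U(\bar P)$ be the span of the $u_j$ with $\mathrm{lev}(V_{r(j)})\preceq\bar P$. Then*
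$$\tfrac1d\,\Lambda^\top\pi_{\mathcal U(\bar P)}\Lambda\preceq\Psi(\bar P)+o_{\mathbb P}(1)I .$$

*Proof.* Stop the protocol before answering the first weight vector for which $\mathrm{lev}(V_r)\not\preceq\bar P$. Complete the $u_j$ used so far to $M$ orthonormal vectors by a fixed rule, and collect them in $U\in\mathbb R^{n\times M}$.

**Step 1: simulating the stopped protocol.** Put $q_r:=Za_r+g_r$. By (4),
$$X(v_r+\Theta a_r)=\pi_{\mathcal U_r}^\perp q_r+\pi_{\mathcal U_r}Za_r+N_rv_r,$$
$$\Gamma_r^\top u_j=\Theta Z^\top u_j+\sum_{i\le r}v_i\big(\langle q_i,u_j\rangle-\langle a_i,Z^\top u_j\rangle\big).$$
Thus the run depends on $Z$ only through $y$, the vectors $q_r$ and the measurements $Z^\top u_j$.

We can generate all the $q_r$ from one observation $O\in\mathbb R^{n\times k}$, equal to $Z\bar P$ plus noise with independent $\mathcal N(0,\bar P)$ rows. Suppose that the unused remainder $O'$ equals $ZQ$ plus noise with row covariance $Q$. Initially $(O',Q)=(O,\bar P)$. Before stopping, $a_ra_r^\top\preceq Q$ by (3). With $Q^+$ the pseudoinverse and $g_r'$ a fresh standard Gaussian vector, set
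$$q_r=O'Q^+a_r+\sqrt{1-a_r^\top Q^+a_r}\;g_r',\qquad O'\leftarrow O'-q_ra_r^\top,\qquad Q\leftarrow Q-a_ra_r^\top .$$
Condition on $Z$ and the past of the run. Each entry of $q_r-Za_r$ has variance one, and has covariance $a_r$ with the corresponding row of the old noise. The new noise is therefore independent of $q_r-Za_r$ and has the updated covariance. By induction, the simulation has the correct joint law with $(Z,y)$.

Let $\mathcal G$ be generated by $y$, $O$, $\Theta$, $\zeta$, the coins and all $h_j,g_r'$. Given $\mathcal G$, each $u_j$ is a function of the earlier rows of $\mu:=U^\top Z$. Also, $Z$ has the product density
$$\nu(Z)\propto\prod_i\exp\Big(\ell(y_i,z_i)-\tfrac12(z_i-\omega_i)^\top(I+\bar P)(z_i-\omega_i)\Big),$$
where the $\omega_i$ are the rows of $O(I+\bar P)^{-1}$. The Hessian of $-\log\nu$ is at most $L_1I$, with $L_1:=L+1+\|\bar P\|$.

**Step 2: decoupling the measurements.** Let $\xi\in\mathbb R^{M\times k}$ be an independent standard Gaussian matrix with density $\gamma$, and put $\widetilde Z:=Z+U\xi$.

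Integrate along $u_1,u_2,\dots$ in turn. This shows that $(\mu,Z-U\mu)$ has density $\nu(Z)$ with respect to $d\mu$ times Lebesgue measure on the matrices whose columns are orthogonal to $U=U(\mu)$. For fixed $\mu$, the map $(\xi,Z-U\mu)\mapsto\widetilde Z$ is an affine isometry. Hence $(\widetilde Z,\mu)$ has density $\nu(Z)\gamma(\xi)$, where $\xi=U^\top\widetilde Z-\mu$ and $Z=\widetilde Z-U\xi$.

Compare this with the reference law under which $\widetilde Z\sim\nu$ and, independently, $\mu$ has i.i.d. $\mathcal N(0,n/M)$ entries. Since $\xi$ is centered and independent of $(Z,U)$, Taylor's formula gives
$$\mathbb E[\log\nu(Z)-\log\nu(\widetilde Z)]\le L_1Mk/2 .$$
Also $\mathbb E\log\gamma(\xi)=-\frac{Mk}2\log(2\pi e)$ and $\mathbb E\|\mu\|_F^2\le\mathbb E\|Z\|_F^2=nk$. The divergence from the reference law, averaged over $\mathcal G$, is therefore at most
$$\frac{Mk}2\Big(L_1+\log\frac nM\Big)=o(d). \tag{5}$$

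**Step 3: bounding the captured score.** Let $\Phi:=\mathbb E[\Lambda\mid\mathcal G]$, whose rows are $\phi_{\bar P}(y_i,\omega_i)$. Fix one column of $\Lambda$, clip its entries to $[-\tau,\tau]$, and subtract their conditional means. Call the result $f(Z)\in\mathbb R^n$.

Under the reference law, the entries of $f(\widetilde Z)$ are centered, mutually independent and independent of $U$. Hoeffding's lemma and a Gaussian integral give
$$\mathbb E\exp\big(\|U^\top f(\widetilde Z)\|^2/(4\tau^2)\big)\le2^{M/2}.$$
By (2) and (5), $\mathbb E\|U^\top f(\widetilde Z)\|^2=o(d)$ under the true law. Since $\|f(Z)-f(\widetilde Z)\|\le L\|\xi\|_F$, the same holds for $f(Z)$.

The corresponding column of $\Lambda-\Phi$ differs from $f(Z)$ by a vector of mean squared norm at most $n\,\mathbb E[\|\nabla\ell\|^2\mathbf 1\{\|\nabla\ell\|>\tau\}]$. Letting $\tau\to\infty$ after $d\to\infty$ gives $\|U^\top(\Lambda-\Phi)\|_F=o_{\mathbb P}(\sqrt d)$. Finally, $\Phi^\top UU^\top\Phi\preceq\Phi^\top\Phi$, and $\Phi^\top\Phi/d\to\Psi(\bar P)$ by the law of large numbers. $\square$

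#### D.4 Angles forced by progress

Put $\Sigma_r:=N_r^\top\Lambda/d\in\mathbb R^{d\times k}$ and $b_r:=\Sigma_r^\top v_r\in\mathbb R^k$.

**Lemma 5.** *$\sum_r\|a_r\|^2=O_{\mathbb P}(1)$ and $\sum_r\|b_r-a_r\|^2=o_{\mathbb P}(1)$.*

*Proof.* Given $D$ and the coins, $\Theta$ has density proportional to $e^{f(\Theta)}$, where $f(\Theta)=\sum_i\ell(y_i,\Theta^\top x_i)$. Its score is $S:=\nabla f=X^\top\Lambda$. Define
$$\bar S:=S-\Theta S^\top\Theta-(d-1)\Theta .$$
Let $v$ be a unit vector determined by $D$ and the coins. Fix a column $\theta_j$ of $\Theta$, and put $\psi:=v^\top\bar Se_j$.

For $l\le d$, let $\Omega_l:=ve_l^\top-e_lv^\top$. By rotation invariance, the derivative of $\Theta_{lj}\psi e^f$ along the field $\Omega_l\Theta$ integrates to zero under the uniform law. We sum these identities over $l$. With $\Omega:=v\theta_j^\top-\theta_jv^\top$, we have
$$\sum_l\Theta_{lj}\Omega_l=\Omega,\qquad\sum_l(\Omega_l\theta_j)_l=-(d-1)\langle v,\theta_j\rangle,\qquad\langle S,\Omega\Theta\rangle=v^\top(S-\Theta S^\top\Theta)e_j .$$
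The sum therefore gives $\mathbb E\psi^2=-\mathbb E\langle\nabla\psi,\Omega\Theta\rangle$. The last integrand is $O(L\|X\|^2+\|X\|\|\Lambda\|_F+d)$, so $\mathbb E\psi^2=O(d)$. Applying this to an orthonormal basis of $V_B$ computed from $\Pi$ yields
$$\|\pi_{V_B}\bar S\|_F=O_{\mathbb P}(\sqrt{Bd})=o_{\mathbb P}(d).$$

Let $\mathbf V$ have columns $v_r$ and let $\mathbf A$ have rows $a_r^\top$, for $r\le B$. The columns of $\mathbf V+\Theta\mathbf A^\top$ lie in $V_B$, and
$$(\mathbf V+\Theta\mathbf A^\top)^\top\bar S=\mathbf V^\top S+\mathbf A(\Theta^\top S-S^\top\Theta)-(d-1)\mathbf A .$$
By Lemma 1 and the law of large numbers, $\Theta^\top S=Z^\top\Lambda=o_{\mathbb P}(d)$. Hence
$$\|\mathbf V^\top S/d-\mathbf A\|_F=o_{\mathbb P}(1)\,(1+\|\mathbf A\|_F).$$
Since $\|S\|_F=O_{\mathbb P}(d)$, we get $\|\mathbf A\|_F=O_{\mathbb P}(1)$, and the right side is $o_{\mathbb P}(1)$.

Finally, (4) gives $S^\top v_r/d-b_r=\Lambda^\top\pi_{\mathcal U_r}^\perp g_r/d$. The vector $g_r$ is independent of $(\Lambda,\mathcal U_r)$, so the squared norms of these differences have total expectation $O(B/d)$. $\square$

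Let $\widehat P_t$ be the sum of $b_rb_r^\top$ over the weight vectors in $m_0,\dots,m_t$. Nothing is returned before $m_0$, so $\widehat P_0=0$.

**Lemma 6.** *Suppose that the protocols reach $P$, and fix $\eta>0$. With probability tending to one, $(\widehat P_t)$ is a schedule for $\Psi+\eta I$, its cost is at most $\mathcal C$, and $\widehat P_T\succeq P-\eta I$.*

*Proof.* By (3), Lemma 5 and the Cauchy–Schwarz inequality, all levels are bounded by a common $O_{\mathbb P}(1)$ quantity, and
$$\max_r\Big\|\mathrm{lev}(V_r)-\sum_{i\le r}b_ib_i^\top\Big\|=o_{\mathbb P}(1).$$
This proves the last claim.

Let the $r$-th weight vector belong to $m_{t+1}$. The error terms below are uniform in $r$. The matrix $[h_1,\dots,h_M]$ has squared norm at most $(1+o_{\mathbb P}(1))d$, so
$$\Sigma_r^\top\Sigma_r\preceq(1+o_{\mathbb P}(1))\,\tfrac1d\Lambda^\top\pi_{\mathcal U_r}\Lambda .$$
For any bounded set of levels, there is a finite set of matrices $\bar P\succ0$ such that each level lies below one of them and within a prescribed distance of it. Apply Lemma 4 to this finite set. Since $\Psi$ is Lipschitz, we obtain
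$$\Sigma_r^\top\Sigma_r\preceq\Psi(\widehat P_t)+o_{\mathbb P}(1)I. \tag{6}$$

For $i<r$,
$$\Sigma_r^\top v_i-b_i=\frac1d\sum_{j:\ i\le r(j)<r}\langle h_j,v_i\rangle\Lambda^\top u_j .$$
Each $\langle h_j,v_i\rangle$ with $i\le r(j)$ is standard Gaussian. Thus
$$\sum_{i<r}\|\Sigma_r^\top v_i-b_i\|^2\le\frac{\|\Lambda\|_F^2}{d^2}\sum_{i,j:\ i\le r(j)}\langle h_j,v_i\rangle^2=O_{\mathbb P}(BM/d). \tag{7}$$

Define
$$D_r:=\Sigma_r^\top\pi^\perp_{\widetilde V_{r-1}}\Sigma_r,\qquad K_r:=\Psi(\widehat P_t)+\eta I-\sum_{i<r}b_ib_i^\top .$$
By (6) and (7), with probability tending to one, $K_r\succeq D_r+\frac\eta2I$ for all these $r$.

The columns of $\pi^\perp_{\widetilde V_{r-1}}\Sigma_r$ lie in $H_r$. Therefore $\langle b_r,x\rangle^2\le c_r^2\,x^\top D_rx$ for every $x\in\mathbb R^k$. It follows that $K_r-b_rb_r^\top\succ0$ and $b_r^\top K_r^{-1}b_r\le c_r^2$. The matrix determinant lemma gives
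$$\log\frac{\det K_r}{\det(K_r-b_rb_r^\top)}\le-\log(1-c_r^2).$$
Within $m_{t+1}$, the left sides telescope to the $t$-th logarithm in (1) for the map $\Psi+\eta I$. Summing over $t$ completes the proof. $\square$

The slack $\eta$ can be removed uniformly in the number of rounds.

**Lemma 7.** *For all $c'>c>0$ there is $\eta>0$, independent of $T$, with the following property. If a $T$-step schedule for $\Psi+\eta I$ has cost at most $c$ and $P_T\succeq P-\eta I$, then $R_T(P)\le c'$.*

*Proof.* Take $\eta\le1$. Put $\Delta_t:=P_{t+1}-P_t$, $A_t:=\Psi(P_t)+\eta I-P_t$ and $A_t':=A_t-\Delta_t$. Monotonicity of $\Psi$ gives $A_{t+1}\succeq A_t'$, so telescoping the cost yields $\det A_t'\ge e^{-2c}\det\Psi(0)$. Since $A_t'\preceq(\alpha L+1)I$, we have
$$A_t'\succeq\delta_0I,\qquad\delta_0:=e^{-2c}\det\Psi(0)/(\alpha L+1)^{k-1}.$$
The cost of step $t$ equals $\frac12\int_0^1\mathrm{tr}\big((A_t-s\Delta_t)^{-1}\Delta_t\big)ds$. For $\eta<\delta_0/2$, the sequence is therefore a schedule for $\Psi$ with cost at most $c/(1-\eta/\delta_0)$. Adding $\eta I$ to $P_T$ keeps it a schedule and adds at most $k\eta/(2\delta_0-4\eta)$ to its cost. The total is at most $c'$ for small $\eta$. $\square$

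#### D.5 Accuracy and leakage of Algorithm 1

**Lemma 8.** *For a fixed schedule with all $\Delta_t\succ0$, Algorithm 1 satisfies $\mathrm{lev}(\mathrm{col}(Y_T))\to P_T$ in probability. Moreover, $\limsup I(D;\Pi\mid\Theta)/d$ is at most the cost (1).*

*Proof.* Write $\approx$ when the Frobenius norm of a difference is $o_{\mathbb P}(1)$, or $o_{\mathbb P}(\sqrt d)$ for matrices whose rows are indexed by records.

Let $\Gamma:=\Gamma_B$ and $N:=\sum_ju_jh_j^\top$. Here $B$ and $M$ are constants, and each Gaussian vector in Lemma 2 has inner product $O_{\mathbb P}(1)$ with any unit vector determined before it. By (4), $X=\Gamma+N+O_{\mathbb P}(1)$ on $\widetilde V_B$, and $X^\top=\Gamma^\top+N^\top+O_{\mathbb P}(1)$ on the span of the $u_j$. Also, $NN^\top/d$ differs by $o_{\mathbb P}(1)$ from the projection onto that span. Finally, $N\Theta$ and all $N\Xi_t$ are $O_{\mathbb P}(1)$, because the $h_j$ are independent of $\Theta$ and the coins.

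**State evolution.** Put $E_t:=Y_t-\Theta P_t$ and $F_t:=G_t-\Theta\Psi_t$. Since $A_tJ_t=\Delta_t$,
$$E_{t+1}=E_t+(F_t-E_t)J_t+\Xi_t. \tag{8}$$
Define $\bar\Xi_0:=0$ and $\bar\Xi_{t+1}:=\bar\Xi_t(I-J_t)+\Xi_t$. We prove by induction on $t$ that, for $r,s\le t$,
$$\|\bar U_s\|_F=O_{\mathbb P}(\sqrt d),\qquad E_s\approx N^\top\bar U_s/d+\bar\Xi_s,\qquad E_r^\top E_s\approx P_{\min(r,s)}. \tag{9}$$
This is trivial for $t=0$. Assume it for $t$. Then $\Theta^\top E_s\approx0$ and $NY_s\approx\bar U_s$, so $XY_s-\bar U_s\approx\Gamma Y_s$.

The Gram matrix of $(\Theta,Y_1,\dots,Y_t)$ has an invertible limit, because all $\Delta_s\succ0$. The Gram–Schmidt coordinates of the $Y_s$ thus converge to constants. After replacing them by their limits, the rows of $(Z,y,\Gamma Y_0,\dots,\Gamma Y_t)$ are independent copies of $(z,y,o_{P_0},\dots,o_{P_t})$. By Lemma 1 and the law of large numbers,
$$U_s^\top U_t/d\approx\Psi_s\qquad(s\le t). \tag{10}$$

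Let $\chi$ be a centered scalar that is jointly Gaussian with $(z,\omega_{P_t})$, such that $y$ is conditionally independent of $(\chi,\omega_{P_t})$ given $z$. Regress $\chi$ on the independent vectors $\omega_{P_t}$ and $z-\omega_{P_t}$. Using $\mathbb E[\phi_{P_t}\mid\omega_{P_t}]=0$ and part 2 of Lemma 1 gives
$$\alpha\,\mathbb E[\chi\,\phi_{P_t}^\top]=\mathbb E[\chi\,(z-\omega_{P_t})^\top]\,\Psi_t .$$
Apply this identity and the law of large numbers to the columns of $Z$ and the $g_r$ generated so far. Later $g_r$ are independent of $U_t$ and contribute $o_{\mathbb P}(1)$ to $\Gamma^\top U_t/d$. We obtain $\Gamma^\top U_t/d\approx(\Theta-W_t)\Psi_t$, and hence
$$F_t\approx N^\top U_t/d .$$
Together with (8) and (10), this proves the first two statements of (9) at $t+1$.

By (10) and the recursion for $\bar U_s$, induction on $s$ gives $\bar U_s^\top U_t/d\approx P_s$ for $s\le t$. Consequently $E_s^\top F_t\approx P_s$ and $F_t^\top F_t\approx\Psi_t$. Therefore
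$$E_s^\top(F_t-E_t)\approx0\quad(s\le t),\qquad(F_t-E_t)^\top(F_t-E_t)\approx A_t. \tag{11}$$
The noise $\Xi_t$ is independent of these matrices. By (8), $E_{t+1}-E_t$ is asymptotically orthogonal to $E_0,\dots,E_t$, and its Gram matrix tends to $J_t^\top A_tJ_t+C_t=\Delta_t$. This completes the induction.

In particular, $\Theta^\top Y_T\approx P_T$ and $Y_T^\top Y_T\approx P_T^2+P_T$, which gives the claimed level.

**Leakage.** Given the data and the earlier broadcasts, $Y_{t+1}$ is Gaussian with row covariance $C_t/d$. Consider the reference process in which $Y_{t+1}$ has mean $Y_t+\Theta\Delta_t$ and row covariance $\Delta_t/d$. Its law depends only on $\Theta$. By the chain rule, the leakage is at most the sum over $t$ of the expected Gaussian divergences
$$\frac d2\Big[\log\frac{\det\Delta_t}{\det C_t}+\mathrm{tr}(\Delta_t^{-1}C_t)-k+\mathbb E\,\mathrm{tr}\big(\Delta_t^{-1}J_t^\top(F_t-E_t)^\top(F_t-E_t)J_t\big)\Big].$$

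By Lemma 1, $\|F_t-E_t\|_F$ is bounded by a fixed polynomial in $\|X\|/\sqrt d$, the $\|\Xi_s\|_F$ and the $\|\phi_{P_s}(y,0)\|_F/\sqrt d$. All of these have bounded moments of every order, so (11) also holds in expectation. The last three terms in the bracket then cancel in the limit. Finally,
$$\frac{\det\Delta_t}{\det C_t}=\frac{\det A_t}{\det(A_t-\Delta_t)},$$
which is the ratio in (1). $\square$

#### D.6 Matching the two bounds

*Proof of Theorem 1.* (a) Let $R$ denote $R_T(P)$ if $T$ is fixed, and $R_\infty(P)$ otherwise. Take $0<c<c'<R$ and choose $\eta$ by Lemma 7. On the event of Lemma 6 we must have $\mathcal C>c$, since otherwise $R\le c'$. Lemma 3 and $BM=o(d)$ give
$$\liminf\tfrac1dI(D;\Pi\mid\Theta)\ge\lambda c .$$
Let $\lambda\uparrow1$ and $c\uparrow R$.

(b) Choose a schedule with $P_T\succeq P$ and cost below $R_T(P)+\delta$. Replace $P_t$ by $P_t+t\eta I$. For small $\eta>0$, continuity of $\Psi$ shows that this is still such a schedule, and its increments are positive definite. Apply Lemma 8.

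(c) The map $\Psi$ is continuous and bounded with $\Psi(0)>0$. Hence $p^*$ exists and $\Psi(x)>x$ on $[0,p^*)$. By monotonicity, every schedule stays strictly below $p^*$. The cost of step $t$ is
$$\frac12\int_{p_t}^{p_{t+1}}\frac{dx}{\Psi(p_t)-x}\ge\frac12\int_{p_t}^{p_{t+1}}\frac{dx}{\Psi(x)-x}.$$
For $p<p^*$, the difference $\Psi(x)-x$ is bounded away from zero on $[0,p]$. Sufficiently fine uniform partitions of $[0,p]$ are therefore schedules, and their costs converge to the integral. $\square$

### E Consequences

**Intermediate models versus the final model.** Consider linear regression, where $k=1$ and $y=z+\mathcal N(0,\sigma^2)$ with $\sigma>0$. Here
$$\Psi(x)=\frac{\alpha}{\sigma^2+1/(1+x)}.$$

**Corollary 1.** *Let $\alpha\ge1$, $\varepsilon\in(0,1)$ and $p=1/\varepsilon-1$. Suppose that protocols with $BM=o(d)$ broadcast a model $w$ with $\|w-\Theta\|^2\le\varepsilon+o_{\mathbb P}(1)$. Then, for every $\sigma>0$,*
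$$\liminf\frac{I(D;\Pi\mid\Theta)}d\ge\begin{cases}\dfrac1{2(\alpha-1)}\log\Big(1+\dfrac{(\alpha-1)p}\alpha\Big),&\alpha>1,\\[2mm] p/2,&\alpha=1.\end{cases}$$
*The right side is the limit of $R_\infty(p)$ as $\sigma\to0$. In contrast, for small $\sigma$ there are estimators $w$ of the same accuracy for which $\limsup I(D;w\mid\Theta)/d$ tends to zero as $\sigma\to0$.*

*Proof.* We have $\Psi(x)\le\alpha(1+x)$, with uniform convergence on $[0,p]$ as $\sigma\to0$. Theorem 1 gives the first two claims.

The fixed point equation gives $p^*(1+p^*)\ge\sigma^{-2}$, so $p^*\to\infty$. Run Algorithm 1 privately to a level $p'\in(p,p^*)$. Publish $w=Y/(1+p)$, where
$$Y=\frac p{p'}Y_T+\mathcal N\Big(0,\ \frac{p(1-p/p')}dI\Big).$$
By (9), $\|w-\Theta\|^2\to1/(1+p)=\varepsilon$ in probability. Comparing $Y$ with $\mathcal N(p\Theta,pI/d)$ as in Lemma 8 bounds the limiting leakage per dimension by $\frac12\log\frac{p'}{p'-p}$. Take $p'=p^*/2$. $\square$

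**Differential privacy with public models.**

**Corollary 2.** *In the setting of Theorem 1(a), suppose that there are no local seeds. Suppose also that replacing one record changes the law of $\Pi$ by at most $\rho_d$ in KL divergence, as it does under $\rho_d$-zero-concentrated differential privacy. Then $\liminf\rho_d\ge R_\infty(P)/\alpha$.*

*Proof.* The records $(x_i,y_i)$ are independent given $\Theta$. The leakage is therefore at most the sum over $i$ of the information between record $i$ and $\Pi$, given $\Theta$ and the other records. Convexity of KL divergence bounds each term by $\rho_d$. Apply Theorem 1(a). $\square$

**Distribution learning by reconstruction.** The first stage of the attack in [10] builds a list of reconstructed records. In our model, a passive observer of Algorithm 1 can reconstruct only a bounded number of the $n$ records in expectation.

**Corollary 3.** *Fix a schedule for Algorithm 1 and $c\in(0,1)$. Suppose that an observer computes from $\Pi$ a list of at most $\mathrm{poly}(d)$ unit vectors. The expected number of records $x_i$ having cosine at least $c$ with some vector in the list is $O(1)$.*

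*Proof.* The $x_i$ and $\Theta$ are mutually independent, so Lemma 8 gives
$$\sum_iI(x_i;\Pi)\le I(D;\Pi\mid\Theta)=O(d).$$
If $x_i$ were independent of $\Pi$, it would be matched with probability at most $q:=\mathrm{poly}(d)\,e^{-c^2d/2}$. Apply (2) with $f$ equal to $\log(1/q)$ times the indicator of a match. The true probability of a match is then at most $(I(x_i;\Pi)+\log2)/\log(1/q)$. Sum over the $n=O(d)$ records. $\square$
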